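# A MINTY VARIATIONAL PRINCIPLE FOR STAR-CONVEX SET-VALUED FUNCTIONS UNDER SHARP GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

The Minty variational principle for weak minimizers is known for convex and for certain pseudoconvex set-valued functions. We prove it for compact-valued sums $G+H$, where $G$ is convex with radially lower semicontinuous scalarizations and $H$ is only star-convex at the point under examination. The price is a one-sided growth condition on $H$, of order $o(t^{1-1/\nu})$ along rays. If the inequality is tested with $N$ functionals, one can take $\nu=N$. If $H$ is single-valued, one can take a constant of the ordering cone which does not exceed the dimension. In finite dimensions both exponents are optimal. Without a restriction on the functionals or on the values of $H$, the principle fails even for Lipschitz $H$.

**Mathematics Subject Classification:** 49J40, 49J53, 90C29, 26B25.
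**Key words:** set-valued optimization, Minty variational principle, star-convexity, critical exponent.

**1. Introduction.** For a real function $f$ on a convex set $K$ put
$$f'_-(x,u)=\liminf_{s\to0^+}\frac{f(x+su)-f(x)}{s}.$$
If $f$ is radially lower semicontinuous, every solution $x^*$ of the variational inequality (VI)
$$f'_-(x,x^*-x)\le0,\qquad x\in K,$$
minimizes $f$ on $K$ [2]. This Minty variational principle needs no convexity. Its vector versions were proved for convex [7] and pseudoconvex [14, 3] functions, and they fail for quasiconvex ones [3].

Ginchev and Rocca [8, Theorem 3.3] obtained the principle for a convex set-valued function. They assumed a polyhedral ordering cone in finite dimensions and an ideal point in the value at $x^*$, and asked about general cones. Such cones were later treated in [4, 5]; see also [6]. The closest result is due to Crespi, Rocca and Schrage [5, Theorem 3.1, Corollary 3.3]. It covers radially upper Hausdorff continuous functions with compact values in a locally convex space, provided they are convex or their scalarizations are radially both pseudoconvex and pseudoconcave. Approximate solutions of approximately convex Lipschitz problems are studied in [10].

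In this paper we allow a summand $H$ for which the convexity inequality is required only when one of the two points is $x^*$. Following [12], we call this star-convexity. Such an $H$ need be neither quasiconvex nor semicontinuous along rays. Whether the principle survives depends on how fast $H$ can fall below its value at $x^*$, at distance $t$ along a ray. In finite dimensions we obtain the following picture.

| Star-convex summand | Sufficient bound on the fall | Not sufficient |
|---|---|---|
| arbitrary, VI tested with $N$ functionals | $o(t^{1-1/N})$ | $O(t^{1-1/N})$ |
| single-valued, pointed cone $C$ | $o(t^{1-1/\nu(C)})$ | $O(t^\alpha)$ with $\alpha<1-1/\nu(C)$ |
| convex hull of finitely many star-convex functions agreeing at $x^*$ | $O(t^\alpha)$ for all $\alpha<1$ | one fixed $\alpha<1$, already for $C=\mathbb R^2_+$ |

Here $\nu(C)$ equals $m$ for polyhedral cones in $\mathbb R^m$, $n$ for positive semidefinite $n\times n$ matrices, and $2$ for Lorentz cones. The case $H=0$ contains [8, Theorem 3.3] and [5, Corollary 3.3]. Our results and those for pseudoconvex functions do not contain each other.

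**2. Preliminaries.** Throughout, $K$ is a convex subset of a real linear space, $x^*\in K$, and $x_t=x^*+t(x-x^*)$. The Hausdorff locally convex space $Y$ is ordered by a closed convex cone $C\ne Y$ with positive polar $C'$. We fix $e\in\operatorname{int}C$. The set
$$B=\{\xi\in C'\mid\langle\xi,e\rangle=1\}$$
is an equicontinuous weak\* compact base of $C'$.

All set-valued functions (*svf*) have nonempty compact values. For $F:K\rightsquigarrow Y$ put
$$\phi^F_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle .$$
This is weak\* continuous in $\xi\in B$, because on $B$ weak\* convergence is uniform on compact subsets of $Y$. Also $\phi^{G+H}_\xi=\phi^G_\xi+\phi^H_\xi$.

As in [8], $x^*$ is a *set $w$-minimizer* of $F$ if for each $x\in K$ some $y^0\in F(x^*)$ satisfies $F(x)\cap(y^0-\operatorname{int}C)=\emptyset$. We fix a nonempty weak\* closed set $\Xi\subset B$ and consider the VI
$$\forall x\in K\quad\exists\,\xi\in\Xi:\qquad(\phi^F_\xi)'_-(x,x^*-x)\le0. \tag{1}$$
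The usual choices are $\Xi=B$ and, for polyhedral $C$, the set of extreme points of $B$. For $0<t\le1$ we have
$$(\phi^F_\xi)'_-(x_t,x^*-x_t)=t\,\liminf_{r\uparrow t}\frac{\phi^F_\xi(x_r)-\phi^F_\xi(x_t)}{t-r}. \tag{2}$$

A svf $G$ is *$C$-convex* if $(1-t)G(x')+tG(x)\subset G((1-t)x'+tx)+C$ for all $x,x'\in K$ and $t\in[0,1]$. In this case every $\phi^G_\xi$, $\xi\in B$, is convex. We call $H$ *star-convex at $x^*$* if
$$(1-t)H(x^*)+tH(x)\subset H(x_t)+C,\qquad x\in K,\ t\in[0,1].$$
Then, for $x\in K$ and $\xi\in B$, the quotient
$$q_t(\xi)=\frac{\phi^H_\xi(x_t)-\phi^H_\xi(x^*)}{t} \tag{3}$$
is nondecreasing in $t\in(0,1]$. For convex-valued $H$ the converse follows by separation. The *fall* of $H$ along the ray is
$$\omega_x(t)=\max_{\xi\in\Xi}\big(\phi^H_\xi(x^*)-\phi^H_\xi(x_t)\big)^+ .$$
If $Y$ is normed, $\omega_x(t)$ is at most a constant times the Hausdorff distance between $H(x_t)$ and $H(x^*)$.

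The first lemma is standard; compare [5].

**Lemma 2.1.** *If for every $x\in K$ there is $\xi\in B$ with $\phi^F_\xi(x)\ge\phi^F_\xi(x^*)$, then $x^*$ is a set $w$-minimizer. The converse holds when $F$ has convex values.*

**Proof.** For the first claim take $y^0$ minimizing $\xi$ on $F(x^*)$. For the second, separating $F(x)$ from $y^0-\operatorname{int}C$ gives $\xi\in B$ with $\phi^F_\xi(x)\ge\langle\xi,y^0\rangle\ge\phi^F_\xi(x^*)$. □

Let $V$ be a linear space of continuous real functions on $\Xi$ which contains the constants. For strictly positive $u,v\in V$ put $M(v/u)=\max_\Xi v/u$, and define
$$\nu(V)=\sup\frac{\sum_{i=1}^k\log M(u_i/u_{i-1})}{\log M(u_k/u_0)}\ \in[1,+\infty]. \tag{4}$$
The supremum is over all finite chains $0<u_0\le\dots\le u_k$ in $V$ with $u_k\ne u_0$. It compares the length of a chain with the distance between its ends in Thompson's metric [13].

When $\Xi=B$ and $V$ consists of the functions $\langle\cdot,y\rangle$, $y\in Y$, we write $\nu(C)$. The chains are then the $C$-increasing chains in $\operatorname{int}C$, and $M(z/y)=\min\{\lambda\mid\lambda y-z\in C\}$.

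The next two lemmas are auxiliary. Their tools come from the theory of barrier functions [9, 11]: the Koszul–Vinberg characteristic function, determinants, and triangular systems of boundary points.

**Lemma 2.2.** $\nu(V)\le\dim V$.

**Proof.** Let $d=\dim V<\infty$, and let $P'\subset V^*$ be the polar of the pointed cone $\{u\in V\mid u\ge0\}$. For $u>0$ put
$$\chi(u)=\int_{P'}\exp(-\langle\eta,u\rangle)\,d\eta .$$
This function is finite, positive, nonincreasing and homogeneous of degree $-d$.

Let $0<u\le v$, and let $M=M(v/u)$ be attained at $\xi$. The functional $\eta_0(w)=w(\xi)/u(\xi)$ belongs to $P'$ and satisfies $\eta_0(u)=1$, $\eta_0(v-u)=M-1$. Let $\pi$ be the probability measure on $P'$ with density $\exp(-\langle\eta,u\rangle)/\chi(u)$.

For $s\ge0$, translation gives $\pi(s\eta_0+P')=\exp(-s)$, and on this set $\langle\eta,v-u\rangle\ge s(M-1)$. So $\langle\eta,v-u\rangle$ stochastically dominates $M-1$ times a standard exponential variable. Therefore
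$$\frac{\chi(v)}{\chi(u)}=\int\exp(-\langle\eta,v-u\rangle)\,d\pi\le\int_0^\infty\exp(-s(M-1)-s)\,ds=\frac1M .$$
For a chain with $\lambda=M(u_k/u_0)$ we obtain
$$\prod_iM(u_i/u_{i-1})\le\frac{\chi(u_0)}{\chi(u_k)}\le\frac{\chi(u_0)}{\chi(\lambda u_0)}=\lambda^d.\qquad\square$$

**Lemma 2.3.** *We have $\nu(C)=m$ for every pointed polyhedral cone in $\mathbb R^m$ with nonempty interior, $\nu(C)=n$ for the cone of positive semidefinite $n\times n$ matrices, and $\nu(C)=2$ for the Lorentz cone in $\mathbb R^m$, $m\ge2$. For $\mathbb R^m_+$ and the last two cones the supremum (4) is attained.*

**Proof.** Suppose $v_1,\dots,v_n\in C$ have their sum in $\operatorname{int}C$, and $\xi_1,\dots,\xi_n\in C'$ satisfy
$$\langle\xi_j,v_j\rangle>0,\qquad\langle\xi_j,v_i\rangle=0\quad(i<j).$$
Put $y_0=\sum_i\varepsilon^iv_i$ and $y_j=y_{j-1}+\varepsilon^jv_j$. Then $y_n=2y_0$, and $\langle\xi_j,y_j\rangle/\langle\xi_j,y_{j-1}\rangle\to2$ as $\varepsilon\to0^+$. Hence $\nu(C)\ge n$. If $\langle\xi_j,v_i\rangle=0$ for all $i\ne j$, these ratios equal $2$ exactly.

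For a polyhedral cone take a full flag of faces $\{0\}=E_0\subset\dots\subset E_m=C$, with $v_j$ in the relative interior of $E_j$ and $\xi_j$ exposing $E_{j-1}$. For the orthant, the semidefinite cone and the Lorentz cone take $v_j=\xi_j$ to be, respectively, the unit vectors, the diagonal matrix units, and $(1,\pm a)$ with $\|a\|=1$.

The polyhedral upper bound is Lemma 2.2. In the other cases let $p$ be the determinant, of degree $n$, or the Lorentz quadratic form, of degree $n=2$. If $y\in\operatorname{int}C$ and $z-y\in C$, the $n$ roots of $\lambda\mapsto p(z-\lambda y)$ are real and at least $1$. The largest is $M(z/y)$, and their product is $p(z)/p(y)$. Thus
$$M(z/y)\le p(z)/p(y)\le M(z/y)^n,$$
and multiplication along a chain gives $\nu(C)\le n$. □

**3. Minty VI and star-convex set-valued optimization.** In this section we make the following assumption.

**(A)** $F=G+H$, where $H$ is star-convex at $x^*$, $G$ is $C$-convex, and $\liminf_{t\to0^+}\phi^G_\xi(x_t)\ge\phi^G_\xi(x^*)$ for all $x\in K$ and $\xi\in\Xi$.

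We compare four statements.

- **(a)** For every $x\in K$ and almost every sufficiently small $t>0$ there is $\xi\in\Xi$ with $(\phi^F_\xi)'_-(x_t,x^*-x_t)\le0$.
- **(b)** $x^*$ solves VI (1).
- **(c)** For every $x\in K$ there is $\xi\in\Xi$ with $\phi^F_\xi(x)\ge\phi^F_\xi(x^*)$.
- **(d)** For every $x\in K$ there is $\xi\in\Xi$ such that $t\mapsto\phi^F_\xi(x_t)$ is nondecreasing on $[0,1]$.

**Lemma 3.1.** *Under (A) we have (c) ⇒ (d) ⇒ (b) ⇒ (a).*

**Proof.** Only the first implication needs an argument. The quotient $Q_t(\xi)=(\phi^F_\xi(x_t)-\phi^F_\xi(x^*))/t$ is nondecreasing in $t$. By (c) applied at $x_t$, the compact sets $\{\xi\in\Xi\mid Q_t(\xi)\ge0\}$ are nonempty, and they shrink as $t\downarrow0$. For $\xi$ in their intersection, $tQ_t(\xi)$ is nondecreasing. □

To prove (a) ⇒ (c), we show that a solution of the VI which violates (c) forces the quotients (3) to blow up at a definite rate.

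**Lemma 3.2.** *Assume (A) and (a), and let $x\in K$ satisfy $\phi^F_\xi(x)<\phi^F_\xi(x^*)$ for all $\xi\in\Xi$. Then there are $\varepsilon>0$ and $\delta\in(0,1)$ such that the functions*
$$u_t=\varepsilon+q_1-q_t\ \ge\varepsilon$$
*have the following property. For almost every $t\in(0,\delta)$ there is $\xi\in\Xi$ with*
$$\limsup_{r\uparrow t}\frac{u_r(\xi)-u_t(\xi)}{t-r}\ge\frac{u_t(\xi)}{t}. \tag{5}$$

**Proof.** By compactness choose $\varepsilon>0$ with $\phi^F_\xi(x)-\phi^F_\xi(x^*)\le-2\varepsilon$ on $\Xi$. Put
$$p_t(\xi)=\frac{\phi^G_\xi(x)-\phi^G_\xi(x_t)}{1-t},\qquad0<t<1 .$$
This is continuous in $\xi$ and, by convexity, nondecreasing in $t$. By (A), $\lim_{t\to0^+}p_t(\xi)\le-q_1(\xi)-2\varepsilon$.

So the open sets $\{p_t+q_1<-\varepsilon\}$ increase as $t\downarrow0$ and cover $\Xi$. One of them, say for $t=\delta$, equals $\Xi$. We take $\delta$ so small that (a) applies on $(0,\delta)$.

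For $0<r<t\le\delta$ and $\xi\in\Xi$, convexity gives
$$\phi^G_\xi(x_r)-\phi^G_\xi(x_t)\ge-(t-r)p_\delta(\xi)\ge(t-r)(q_1(\xi)+\varepsilon).$$
Adding $\phi^H_\xi(x_r)-\phi^H_\xi(x_t)=rq_r(\xi)-tq_t(\xi)$ and dividing by $t-r$, we obtain
$$\frac{\phi^F_\xi(x_r)-\phi^F_\xi(x_t)}{t-r}\ge u_t(\xi)-r\,\frac{u_r(\xi)-u_t(\xi)}{t-r}.$$
Now (5) follows from (2) and (a). □

**Lemma 3.3.** *Let $\nu(V)\le\nu<\infty$ and $\theta>0$. Let $z_t\in V$, $0<t\le\delta$, be pointwise nonincreasing in $t$, with $z_\delta\ge\varepsilon>0$. Suppose that for almost every $t$ there is $\xi\in\Xi$ with*
$$\limsup_{r\uparrow t}\frac{z_r(\xi)-z_t(\xi)}{t-r}\ge\frac{\theta z_t(\xi)}{t}. \tag{6}$$
*Then $\max_\Xi z_t\ge\varepsilon(\delta/t)^{\theta/\nu}$ for all $t\in(0,\delta]$.*

**Proof.** Let $\Lambda(t)$ be the supremum of $\sum_i\log M(z_{s_i}/z_{s_{i-1}})$ over all partitions $\delta=s_0>\dots>s_k=t$, with $\Lambda(\delta)=0$. By (4),
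$$\Lambda(t)\le\nu\log M(z_t/z_\delta)<\infty .$$
For $r<t$, adding the point $r$ to a partition gives $\Lambda(r)-\Lambda(t)\ge\log M(z_r/z_t)\ge0$. Hence $\Lambda$ is nonincreasing, and on $\Xi$
$$z_r-z_t\le\big(\exp(\Lambda(r)-\Lambda(t))-1\big)z_t .$$
Wherever $\Lambda$ is differentiable and (6) holds, it follows that $-\Lambda'(t)\ge\theta/t$. By Lebesgue's theorem on monotone functions,
$$\Lambda(t)\ge\int_t^\delta(-\Lambda'(s))\,ds\ge\theta\log(\delta/t).$$
Thus $M(z_t/z_\delta)\ge(\delta/t)^{\theta/\nu}$, and the claim follows. □

**3.1. Case 1: scalarizations in a space with finite $\nu(V)$.** This is our main result.

**Theorem 3.1.** *Assume (A). Suppose that for every $x\in K$ there are a space $V$ as in Section 2 and a number $\nu$, with $\nu(V)\le\nu<\infty$, such that $q_t\in V$ for all $t\in(0,1]$ and*
$$\liminf_{t\to0^+}\frac{\omega_x(t)}{t^{1-1/\nu}}=0. \tag{7}$$
*Then (a)–(d) are equivalent, and they imply that $x^*$ is a set $w$-minimizer of $F$. If $\Xi=B$ and $F$ has convex values, they are equivalent to set $w$-minimality.*

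**Proof.** By Lemmas 2.1 and 3.1 it suffices to prove (a) ⇒ (c). Suppose (a) holds and (c) fails at $x$. The functions $u_t$ of Lemma 3.2 belong to $V$ and are nonincreasing in $t$. Lemma 3.3 with $\theta=1$ yields
$$\varepsilon(\delta/t)^{1/\nu}\le\max_\Xi u_t\le\varepsilon+\max_\Xi q_1+\frac{\omega_x(t)}{t},\qquad0<t\le\delta .$$
Multiplying by $t^{1/\nu}$, we see that the lower limit in (7) is at least $\varepsilon\delta^{1/\nu}>0$, a contradiction. □

**Corollary 3.1.** *Under (A), the conclusions of Theorem 3.1 hold in each of the following cases.*

*i) $H=0$.*

*ii) $\Xi$ has $N$ elements, and (7) holds for all $x$ with $\nu=N$.*

*iii) $\Xi=B$, $H$ is single-valued, and (7) holds for all $x$ with $\nu=\nu(C)<\infty$. Here $\nu(C)\le\dim Y$.*

**Proof.** Take for $V$, respectively, the constants, all functions on $\Xi$, and the functions $\langle\cdot,y\rangle$. Then apply Lemma 2.2. □

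**Remark 3.1.** Case i) with $\Xi=B$ contains [5, Corollary 3.3], since upper Hausdorff continuity makes the scalarizations lower semicontinuous.

It also contains [8, Theorem 3.3], where $Y$ is finite-dimensional, $F(x^*)$ has an ideal point, and semicontinuity is assumed only for extreme $\xi$. Indeed, write $\xi\in B$ as a convex combination $\sum\lambda_i\xi_i$ of extreme points. Then $\phi^F_\xi\ge\sum\lambda_i\phi^F_{\xi_i}$, with equality at $x^*$ because of the ideal point. So (A) holds with $G=F$.

Case iii) reaches functions outside the quasiconvex class. Let $K=[0,1]$, $x^*=0$, $C=\mathbb R^2_+$ and $H(t)=(w(t),t)$, where $w(0)=0$ and $w(t)=-t\lceil t^{-1/3}\rceil$. Then $H$ is star-convex at $0$, and $|w(t)|\le2t^{2/3}=o(t^{1/2})$. However, $w$ has an upward jump and a strict local maximum at each point $n^{-3}$, $n\ge2$. It is therefore neither quasiconvex nor lower semicontinuous on any interval $[0,\delta]$.

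**Remark 3.2.** In [8] the principle is also stated for the unscalarized inequality
$$F'(x,y;x^*-x)\not\subset\operatorname{int}\tilde C,\qquad x\in K,\ y\in F(x). \tag{8}$$
Here $Y$ is finite-dimensional, $C$ is pointed, $F'(x,y;u)=\operatorname{Limsup}_{s\to0^+}(F(x+su)-y)/s$, and both $Y$ and $C$ are completed by directions at infinity.

For single-valued $G$ and $H$ satisfying Corollary 3.1 iii), (8) implies weak efficiency with no further regularity condition. In a basis of $Y^*$ taken from $B$, each coordinate of $F(x_t)$ is a convex function plus $t$ times a monotone one. So $F(x_t)$ is differentiable for almost every $t$, and at such $t$ inequality (8) gives (a) by separation.

For set-valued $F$, inequality (8) is too weak, and [8, Theorem 3.4] does not hold as stated. Take $K=[0,1]$, $x^*=0$, $C=\mathbb R^2_+$ and $F(x)=x(D-(2,2))$, where $D$ is the unit disc. The graph is compact and convex. For $x>0$ each set $F'(x,y;-x)$ contains an open half-plane, and $F'(0,0;0)=\{0\}$. So (8) and the additional condition of that theorem hold. Yet $F(0)=\{0\}$ and $F(1)\subset-\operatorname{int}C$. This is why we work with (1).

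**3.2. Case 2: convex hulls of finitely many functions.** For such a svf the functions $q_t$ may span an infinite-dimensional space. A stronger growth condition compensates for this.

**Theorem 3.2.** *Let $\dim Y=m<\infty$ and assume (A) with $H(x)=\operatorname{conv}\{h_1(x),\dots,h_k(x)\}$, where the functions $h_j:K\to Y$ are star-convex at $x^*$ and take the same value there. Suppose that*
$$\liminf_{t\to0^+}t^{-\alpha}\omega_x(t)=0\qquad\text{for all }x\in K\text{ and }\alpha\in(0,1).$$
*Then the conclusions of Theorem 3.1 hold.*

**Proof.** Again suppose that (a) holds and (c) fails at $x$, and take $\varepsilon,\delta,u_t$ from Lemma 3.2. Let $q^j_t$ be the quotient (3) for $h_j$, so that $q_t=\min_jq^j_t$. Put
$$z_t=\varepsilon+\sum_{j=1}^k(q^j_1-q^j_t).$$
These functions are nonincreasing in $t$ and at least $\varepsilon$. They lie in the space $V$ of restrictions to $\Xi$ of the functions $\langle\cdot,y\rangle$, and $\nu(V)\le m$ by Lemma 2.2. For $r<t$,
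$$u_r-u_t=q_t-q_r\le\max_j(q^j_t-q^j_r)\le z_r-z_t .$$
With $R=\max_j\max_\Xi(q^j_1-q_1)\ge0$ we have $q^j_1-q^j_t\le R+u_t$. Since $u_t\ge\varepsilon$, this gives
$$\theta z_t\le u_t,\qquad\text{where }\theta=(1+k+kR/\varepsilon)^{-1}.$$
Hence (5) implies (6). By Lemma 3.3,
$$\theta\varepsilon(\delta/t)^{\theta/m}\le\max_\Xi u_t\le\varepsilon+\max_\Xi q_1+\omega_x(t)/t .$$
This contradicts the hypothesis for $\alpha=1-\theta/m$. □

**4. Sharpness of the assumptions.** Let now $Y=\mathbb R^m$, with Euclidean unit ball $D$, and let $C$ be pointed, $K=[0,1]$ and $x^*=0$. By a *counterexample* we mean a convex-valued svf $H$, star-convex at $0$ and with $H(0)=\{0\}$, such that $0$ solves (1) for $F=H$ but is not a set $w$-minimizer. We write $\|H(t)\|=\max_{y\in H(t)}\|y\|$. Up to a constant factor, this bounds the fall of $H$.

**Lemma 4.1.** *Let $A_0,A_1,\dots$ be compact convex sets whose support functions satisfy $0<\sigma_0\le\sigma_1\le\cdots$ on $B$. Let $\xi_i\in\Xi$ be such that*
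$$\mu_i=\frac{\sigma_i(\xi_i)}{\sigma_{i-1}(\xi_i)}>1\quad(i\ge1),\qquad t_i=(\mu_1\cdots\mu_i)^{-1}\to0,$$
*and put $t_0=1$. Define $H(0)=\{0\}$ and*
$$H\big((1-s)t_i+st_{i-1}\big)=-(1-s)t_iA_i-st_{i-1}A_{i-1},\qquad0\le s\le1 .$$
*Then $H$ is a counterexample, and $H(t)\subset-t\operatorname{conv}(A_{i-1}\cup A_i)$ for $t\in[t_i,t_{i-1}]$.*

**Proof.** For $t=(1-s)t_i+st_{i-1}$ we have $H(t)=-t((1-\beta)A_i+\beta A_{i-1})$, where $\beta=st_{i-1}/t$ increases from $0$ to $1$ with $s$. This gives the inclusion. It also shows that $\phi^H_\xi(t)/t$ is nondecreasing for $\xi\in B$, so $H$ is star-convex.

The function $\phi^H_{\xi_i}$ is affine on $[t_i,t_{i-1}]$ and has equal values at the ends. So the inequality in (1) holds on $(t_i,t_{i-1}]$, and it is trivial at $0$. Finally, $\phi^H_\xi(1)=-\sigma_0(\xi)<0$ on $B$. By Lemma 2.1, $0$ is not a set $w$-minimizer. □

The construction in iv) below adapts the nested convex sets with nonsummable Hausdorff distances of Bolte, Daniilidis, Ley and Mazet [1].

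**Theorem 4.1.** *i) If $\Xi$ has $N$ elements, there is a counterexample with $\|H(t)\|=O(t^{1-1/N})$.*

*ii) If $\Xi=B$ and $0<\alpha<1-1/\nu(C)$, there is a continuous single-valued counterexample with $\|H(t)\|=O(t^\alpha)$. If $m\ge2$ and $C$ is an orthant, a semidefinite cone or a Lorentz cone, one may also take $\alpha=1-1/\nu(C)$.*

*iii) If $C=\mathbb R^2_+$, $\Xi=B$ and $0<\alpha<1$, there is a counterexample of the form considered in Theorem 3.2, with $k=2$ and $\|H(t)\|=O(t^\alpha)$.*

*iv) If $\Xi$ contains a connected set with more than one point, in particular if $\Xi=B$ and $m\ge2$, there is a counterexample which is Lipschitz in the Hausdorff metric.*

**Proof.** i) Let $n_1,\dots,n_N$ be the unit vectors in the directions of the elements of $\Xi$. They are distinct, so there is $\lambda>1$ with $\lambda\langle n_j,n_l\rangle\le1$ for $j\ne l$. Put
$$A_j=\operatorname{conv}(D\cup\{\lambda n_1,\dots,\lambda n_j\})\quad(0\le j<N),\qquad A_N=\lambda D, \tag{9}$$
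and continue by $A_{j+N}=\lambda A_j$. The sets increase. For $1\le j\le N$ we have $\sigma_{j-1}(n_j)=1$ and $\sigma_j(n_j)=\lambda$.

So Lemma 4.1 applies with $\mu_i=\lambda$ and $t_i=\lambda^{-i}$. Since $A_i\subset\lambda^{1+i/N}D$, we get $\|H(t)\|\le\lambda^2t^{1-1/N}$.

ii) Put $\rho=1/(1-\alpha)$. By (4), and by Lemma 2.3 in the endpoint cases, there is a $C$-increasing chain $y_0,\dots,y_k$ in $\operatorname{int}C$ with
$$\lambda=M(y_k/y_0)>1,\qquad\prod_iM(y_i/y_{i-1})\ge\lambda^\rho .$$
After appending $\lambda y_0$ and deleting repetitions, we may assume that $y_k=\lambda y_0$ and that every factor exceeds $1$.

Continue the chain by $y_{i+k}=\lambda y_i$. Apply Lemma 4.1 with $A_i=\{y_i\}$ and with $\xi_i$ attaining $M(y_i/y_{i-1})$. Then $t_{jk}\le\lambda^{-j\rho}$. For $t\in[t_{(j+1)k},t_{jk}]$ and a constant $c$ independent of $j$,
$$\|H(t)\|\le ct\lambda^j\le ct^{1-1/\rho}=ct^\alpha .$$

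iii) Take $e=(1,1)$ and $H=\operatorname{conv}\{h_1,h_2\}$, where
$$h_1(t)=(\alpha-1)(t,t),\qquad h_2(t)=(\alpha t-t^\alpha,\ \alpha t).$$
Both functions are $C$-convex and vanish at $0$, so $H$ is star-convex. For $\xi=(\tau,1-\tau)$,
$$\phi^H_\xi(r)=\alpha r-\max\{r,\tau r^\alpha\}.$$
Given $t\in(0,1]$, choose $\tau=t^{1-\alpha}$. Then $\phi^H_\xi(r)=\alpha r-\tau r^\alpha$ on $[0,t]$, and the left derivative at $t$ is zero. So (1) holds, while $h_1(1)\in-\operatorname{int}C$.

iv) On the connected set, the distance of $\xi/\|\xi\|$ from one fixed such unit vector takes all values in some interval $[0,c]$, $c>0$. Hence for every $N$ there are $N$ elements of $\Xi$ whose unit vectors are at mutual distances at least $c/N$. For them (9) works with
$$\lambda_N=1+\frac{c^2}{2N^2}.$$
Put $R_1=1$ and $R_{N+1}=\lambda_NR_N$. For $N=1,2,\dots$ pass from $R_ND$ to $R_{N+1}D$ in the $N$ steps (9), scaled by $R_N$. Then $R=\lim R_N<\infty$, while $\prod_N\lambda_N^N=\infty$. So $t_i\to0$, Lemma 4.1 applies, and $\|H(t)\|\le Rt$.

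At each step $A_{i-1}\subset A_i\subset\mu_iA_{i-1}$. Thus, at every unit vector,
$$0\le t_{i-1}\sigma_{i-1}-t_i\sigma_i\le(t_{i-1}-t_i)\sigma_{i-1}\le R\,(t_{i-1}-t_i).$$
The support function of $H(t)$ at a unit vector is therefore piecewise affine in $t$ with slopes in $[0,R]$, and it tends to $0$ as $t\to0^+$. Hence $H$ is $R$-Lipschitz. □

We do not know whether Theorem 3.2 extends to all star-convex $H$ whose values are polytopes with a bounded number of vertices, when the vertices cannot be followed by star-convex functions.
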